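# Optimal Exponents for the Cryptographic Hardness of Learning Constant-Depth Monotone Formulas from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee (*Theory of Computing* 2009) showed, under a factoring assumption, that monotone functions with depth-$d$ circuits of size $2^{(\log n)^{O(1)/(d+1)}}$ are hard to learn under the uniform distribution. Their bound applies to large $d$ and leaves the constant in the exponent unspecified.

We determine the exponent at every depth $d\ge3$, for learning from random examples and targets with polylogarithmically many relevant variables. We assume that polynomial-width read-once branching programs compute weak pseudorandom functions of nearly exponential security. This holds if learning with rounding, with polynomial modulus, is nearly exponentially hard. Under this assumption, monotone depth-$d$ formulas of size $2^{(\log n)^{1/(d-1)+\varepsilon}}$ on $(\log n)^{2+\varepsilon}$ variables cannot be learned in time $\mathrm{poly}(n)$. Neither $1/(d-1)$ nor $2$ can be lowered. Under the same assumption, the time needed to learn monotone depth-$d$ formulas of size $2^{n^\beta}$ on $n$ variables is $2^{n^{\min\{(d-1)\beta,\,1/2\}\pm o(1)}}$. For statistical query algorithms, these lower bounds hold unconditionally.

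Our main tool embeds a branching program in a monotone formula on a constant fraction of the inputs, using no more depth than the classical simulation with negations.

## 1 Introduction

Small depth and monotonicity each make Boolean functions easier to learn under the uniform distribution, because each limits total influence. This paper asks whether the two restrictions together help more than the better of them does alone. For circuits of size $2^{n^\beta}$ and learning from random examples, we give cryptographic evidence that they do not.

### 1.1 Background and motivation

**Algorithms.** The low-degree algorithm of Linial, Mansour, and Nisan [16] learns an $n$-variable function of total influence $I$ to any constant accuracy in time $n^{O(I+1)}$. Depth-$d$ circuits of size $s$ have $I=O(\log^{d-1}s)$ [8], and monotone functions have $I\le\sqrt n$ [9]. A monotone function with such a circuit can therefore be learned in time

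$$n^{O(\min\{\log^{d-1}s,\ \sqrt n\})}. \tag{1.1}$$

Monotonicity also reveals which variables are influential. Servedio [22] used this to learn monotone functions with depth-$d$ circuits of size $2^{O((\log n)^{1/(d+1)})}$ in polynomial time.

**Lower bounds.** For unrestricted monotone functions, constant accuracy requires $2^{\Omega(\sqrt n)}$ membership queries (see [5]), and $T\ge n$ queries give advantage only $O(\log T/\sqrt n)$ [6]. These arguments are information-theoretic, so the targets must have descriptions longer than the query budget.

Hardness for small constant-depth circuits goes back to Kharitonov [14]. Applebaum and Raykov [2] and Daniely and Vardi [11] reached depth three, with negations. For monotone functions, Dachman-Soled et al. [10, Theorem 3.5] ruled out polynomial-time learning at size $2^{(\log n)^{O(1)/(d+1)}}$ for large $d$, assuming that Blum integers are subexponentially hard to factor. Their circuits may contain negations, and their learners may make membership queries.

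In the statistical query model, superpolynomial bounds for monotone formulas were proved by Feldman, Lee, and Servedio [12] at depths three and four, and by Foroughmand-Araabi and Goliaei [13] at depth two.

**What is the exponent?** In terms of circuit size, the bound of [10] is $2^{(\log s)^{\Omega(d)}}$. This leaves open whether a monotone formula needs several layers to gain each factor of $\log s$ in (1.1). It also leaves open how large a constant-depth monotone formula must be to become as hard as an arbitrary monotone function.

### 1.2 Our results and techniques: one factor of $\log s$ per layer

Our main result uses Assumption 1.2, stated in Section 1.3.

**Theorem 1.1.** *Suppose Assumption 1.2 holds. Fix $d\ge3$, $0<\alpha<1/2$, and $\varepsilon>0$. For all large $n$, monotone depth-$d$ formulas of size $2^{n^{\alpha/(d-1)+\varepsilon}}$ on $n$ variables cannot be learned from uniform random examples in time $2^{n^\alpha}$ to accuracy $1/2+n^{\alpha-1/2+\varepsilon}$.*

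The conclusion becomes false if $+\varepsilon$ is replaced by $-\varepsilon$ in either the size or the accuracy (Proposition 3.4). In particular, depth-$d$ monotone formulas reach the $2^{n^{1/2-o(1)}}$ hardness of arbitrary monotone functions at size $2^{n^{1/(2d-2)}}$, and at no smaller power of $n$.

The construction has three further consequences.

- Under the same assumption, polynomial-time learning from random examples fails at size $2^{(\log n)^{1/(d-1)+\varepsilon}}$, even with only $(\log n)^{2+\varepsilon}$ relevant variables.
- With no assumption, statistical query algorithms need complexity $2^{\Omega(\sqrt n)}$ at size $2^{O(n^{1/(2d-2)}\log n)}$.
- Under the factoring assumption of [10], and for large $d$, membership query algorithms need time $2^{\Omega(\sqrt n)}$ at size $2^{n^{O(1)/d}}$.

Theorem 1.1 assumes a higher level of security than [10] does, and it does not cover membership queries. The last item covers them, but without the exact size exponent. Figure 1 summarizes the results.

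| Assumption | Access | Size at depth $d$ | Complexity ruled out | Ref. |
|---|---|---|---|---|
| factoring | membership queries | $2^{(\log n)^{O(1)/(d+1)}}$ | $\mathrm{poly}(n)$ | [10] |
| 1.2 | examples | $2^{n^{\alpha/(d-1)+\varepsilon}}$ | $2^{n^\alpha}$, $\alpha<1/2$ | Thm. 1.1 |
| 1.2 | examples | $2^{(\log n)^{1/(d-1)+\varepsilon}}$ | $\mathrm{poly}(n)$ | Cor. 3.3 |
| 1.2 | examples | $n$ | $2^{(\log n)^{d-1-\varepsilon}}$ | Cor. 3.3 |
| none | statistical queries | $2^{O(n^{1/(2d-2)}\log n)}$ | $2^{o(\sqrt n)}$ | Thm. 4.1 |
| factoring | membership queries | $2^{n^{O(1)/d}}$ | $2^{o(\sqrt n)}$ | Thm. 4.2 |

Figure 1: Hardness of reaching accuracy 51%. The first row concerns circuits computing monotone functions, and the others concern monotone formulas. The first and last rows require large $d$. The others hold for every $d\ge3$.

**Proof techniques.** With negations, a branching program of length $k$ and polynomial width has a depth-$d$ formula of size $2^{O(k^{1/(d-1)}\log k)}$. One guesses intermediate states recursively [19] and alternates disjunctive and conjunctive descriptions so that adjacent layers merge. The same alternation gives monotone formulas for threshold functions [15].

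The approach of [10] places a hard function on the middle slice of the cube, where negations can be removed [4]. That slice has density only $\Theta(1/\sqrt k)$, so a very noise-sensitive combining function is put on top [20]. The depths of the two stages add.

We instead restore constant density at every level of the recursion, using the gates that already guess the states. Each level has many candidate groups of subproblems. Each group has a random threshold, and with constant probability exactly one group reaches its threshold and does so with equality. Equality plays the role of the middle slice. Geometric thresholds make the analysis exact, much as in the Gumbel-max method of sampling.

Two other ingredients are borrowed. We label leaves by random variables, as in the majority constructions of Valiant [24] and Amano [1]. We finish with hardness amplification in the style of [10, 20], using the random DNF of [6, 17, 23] as the combining function.

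### 1.3 Preliminaries

Logarithms are base two. The depth $d$ is fixed, and implicit constants may depend on it, except in exponents written $O(1)/d$ or $O(1)/(d+1)$.

**Learning.** Learners and distinguishers may be nonuniform, so time $T$ means circuit size $T$. A learner outputs a circuit $h$. It achieves accuracy $A$ on a class if $\Pr[h(x)=f(x)]\ge A$ for every target $f$ in the class. The probability is over its examples, its coins, and a fresh uniform $x$.

A *statistical query* of tolerance $1/T$ is a function $\psi(x,b)\in[-1,1]$. It is answered by any number within $1/T$ of $\mathbf E_x\psi(x,f(x))$. A statistical query algorithm has *complexity $T$* if it makes at most $T$ such queries. It must succeed for all valid answers.

**Circuit complexity.** A monotone formula has unbounded fan-in AND and OR gates, with variables and constants at the leaves. Its size is its number of leaves.

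A *program* of length $k$ and width $W$ is a deterministic layered branching program that reads $a_1,\dots,a_k$ once, in order, and has at most $W$ nodes per layer.

**Pseudorandom functions.** A distribution $\mathcal G$ over functions $g:\{0,1\}^k\to\{0,1\}$ is *$S$-weakly pseudorandom* if no circuit of size $S$ distinguishes the following two sources with advantage $1/S$:

- independent samples $(a,g(a))$, for uniform $a$ and a single $g\sim\mathcal G$;
- independent uniform samples $(a,b)\in\{0,1\}^k\times\{0,1\}$.

**Assumption 1.2.** There are distributions $\mathcal G_k$ over programs of length $k$ and width $\mathrm{poly}(k)$ such that, for every $\eta>0$ and all large $k$, $\mathcal G_k$ is $2^{k^{1-\eta}}$-weakly pseudorandom.

One candidate is learning with rounding [3]. Let $M\in[\nu^2,2\nu^2)$ be a power of two, choose $v\in\mathbb Z_M^\nu$ uniformly, and let $g(a)$ be the leading bit of $\langle a,v\rangle\bmod M$. Storing the partial sum gives a program of length $\nu\log M$ and width $M$. The assumption then says that distinguishing takes time $2^{\nu^{1-o(1)}}$. This is an assumption about rounding itself: the reduction from learning with errors in [3] does not cover these parameters.

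## 2 Embedding branching programs in monotone formulas

We construct an object that assigns each input a *rank* in $\{0,1,2\}$ and a string called its *address*. Ranks $0$ and $2$ will force outputs $0$ and $1$. At rank $1$, the output will be the value of a program on the address.

**Organization.** Section 2.1 defines the object, and Section 2.2 computes the output by a monotone formula. Section 2.3 shows that a random choice gives long addresses on a constant fraction of inputs.

### 2.1 Selection trees

The input $x$ consists of $P$ pairs of bits $(y_i,y_i')$. Write $\sigma_i=y_i+y_i'$. Fix an integer $\ell\ge16$.

A *selection tree of height $0$* is a leaf with a label $i\in[P]$. Its rank is $\sigma_i$. Its *list* is $(i)$ if its rank is $1$, and is empty otherwise.

A *selection tree of height $j\ge1$* has a root that is either *positive* or *negative*, together with at most $4^\ell$ *groups*. A group consists of an integer threshold $\theta$ and an ordered sequence of $\ell$ trees of height $j-1$, called children. If $j\ge2$, the children's roots have the opposite sign to the parent's.

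The rank and list of such a tree are defined as follows.

1. A child of rank $r$ has *score* $r$ if the parent is positive, and score $2-r$ if the parent is negative.
2. A group with total score $U$ *fires* if $U\ge\theta$. It is *tight* if $U=\theta$.
3. Put $v=0$ if no group fires. Put $v=1$ if exactly one group fires and that group is tight. Otherwise put $v=2$.
4. The rank is $v$ for a positive root and $2-v$ for a negative root.
5. If the rank is $1$, the list is the concatenation of the lists of the children in the firing group. Otherwise the list is empty.

If the list is $(i_1,\dots,i_L)$, the address is $a(x)=y_{i_1}\cdots y_{i_L}$. All ranks and lists depend only on $\sigma$. A list at height $j$ has length at most $\ell^j$.

### 2.2 Monotone formulas for selection trees

Fix a deterministic automaton over $\{0,1\}$ with state set $Q$, where $|Q|\ge2$. Write $q\cdot a$ for the state reached from $q$ on the string $a$. For a tree $\tau$, a state $q$, and a set $B\subseteq Q$, define

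$$F_{\tau,q,B}(x)=\begin{cases}0&\text{if }\tau\text{ has rank }0,\\ \mathbf 1[q\cdot a(x)\in B]&\text{if }\tau\text{ has rank }1,\\ 1&\text{if }\tau\text{ has rank }2.\end{cases}$$

**Lemma 2.1.** *If $\tau$ has height $j\ge1$, then $F_{\tau,q,B}$ has a monotone formula of depth $j+1$ and size $2^{O(j\ell\log|Q|)}$. Its top gate is OR if the root is positive and AND if the root is negative.*

*Proof.* Suppose first that the root is positive. For a child $\tau_i$ and $\rho\in\{0,1,2\}$, let $E_i^\rho$ indicate that the rank of $\tau_i$ is at least $\rho$. Thus

$$E_i^0=1,\qquad E_i^1=F_{\tau_i,q,Q},\qquad E_i^2=F_{\tau_i,q,\emptyset}.$$

For a group $\tau_1,\dots,\tau_\ell$, the event $U\ge u$ is the OR of the terms $\bigwedge_iE_i^{\rho_i}$ with $\sum_i\rho_i\ge u$. Take the OR of the following three families of terms.

- (i) For each group, the terms expressing $U\ge\theta+1$.
- (ii) For each two distinct groups, every conjunction of a term expressing that the first fires with a term expressing that the second fires.
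- (iii) For each group, choose $\rho_1,\dots,\rho_\ell$ with sum $\theta$. Choose states $q_0,\dots,q_\ell$ with $q_0=q$ and $q_\ell\in B$, such that $q_i=q_{i-1}$ whenever $\rho_i\ne1$. For every such choice, include
$$\bigwedge_{i:\rho_i\ne1}E_i^{\rho_i}\ \wedge\ \bigwedge_{i:\rho_i=1}F_{\tau_i,q_{i-1},\{q_i\}}.$$

Some term of type (i) or (ii) is true exactly when $\tau$ has rank $2$. A true term of type (iii) forces each $\tau_i$ to have rank at least $\rho_i$, so its group fires. The formula is therefore correct at ranks $0$ and $2$.

At rank $1$, a true term must be of type (iii) and must belong to the unique firing group. That group is tight, so its ranks sum to $\theta=\sum_i\rho_i$. Hence each $\tau_i$ has rank exactly $\rho_i$. For this choice of the $\rho_i$, the term is true precisely when $q_0,\dots,q_\ell$ is the run of the automaton on the children's addresses. So the formula is also correct at rank $1$.

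We have written $F_{\tau,q,B}$ as an OR of $2^{O(\ell\log|Q|)}$ ANDs, each of at most $2\ell$ functions of children.

Now suppose the root is negative. Exchanging ranks $0$ and $2$ in the definition of $F_{\tau,q,B}$ gives $\neg F_{\tau,q,Q\setminus B}$. The argument above, applied to scores and to $v$, therefore writes $\neg F_{\tau,q,B}$ as an OR of ANDs of negated child functions. By De Morgan's laws, $F_{\tau,q,B}$ is an AND of ORs of unnegated child functions, with the same bounds.

It remains to count layers. The function of a leaf is one of $y\wedge y'$, $y$, $y'$, and $y\vee y'$. At height $1$, distributing gives depth two at the cost of a factor $2^{O(\ell)}$ in size. At height $j\ge2$, the top gates of the children merge with the lower of the two new layers, since signs alternate. Each level thus adds one layer and multiplies the size by $2^{O(\ell\log|Q|)}$. □

### 2.3 Random selection trees

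Fix $d\ge2$ and $k\ge2$, and set

$$H=d-1,\qquad c=\frac1{2\cdot32^{d}},\qquad \ell=\max\{16,\lceil(k/c)^{1/H}\rceil\},\qquad t=\ell^H,\qquad P=512\cdot9^Ht^2.$$

Then $k\le ct$, $t=O(k)$, and $P=O(k^2)$.

Our random tree has height $H$ and a positive root. Each node of height $j$ has $N_j$ groups, where $N_j$ is specified below. Leaf labels are independent and uniform in $[P]$. Thresholds are independent, take values in $\{-1,\dots,2\ell\}$, and satisfy $\Pr[\theta\le u]=2^{u-2\ell}$ on that range. In particular,

$$\Pr[\theta=u]=\tfrac12\Pr[\theta\le u]=2^{u-1-2\ell}\qquad(0\le u\le2\ell). \tag{2.1}$$

Suppose the leaf ranks are independent with law $\mu_0$. Let $\mu_j$ be the resulting law of the rank at height $j$. Let $z_j=\mathbf E\,2^u\in[1,4]$, where $u$ is the score of a child of a node of height $j$. By (2.1), a group at that node fires with probability

$$\pi_j=(z_j/4)^\ell,$$

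and is tight with probability $\pi_j/2$. Writing $b_i=\Pr[\mathrm{Bin}(N_j,\pi_j)=i]$, we obtain

$$\Pr[v=0]=b_0,\qquad \Pr[v=1]=b_1/2. \tag{2.2}$$

Use stars for these quantities when $\mu_0=\mu_0^*=(\frac14,\frac12,\frac14)$. Define recursively $N_j=\lceil1/\pi_j^*\rceil$, which is at most $4^\ell$. The same numbers $N_j$ are used for every $\mu_0$.

Call $x$ *live* for $\tau$ if the list of $\tau$ has length at least $k$. A live input has rank $1$.

**Lemma 2.2.** *For a random tree $\tau$ and a uniform input $x$, $\Pr[x\text{ is live}]\ge c$.*

*Proof.* We first show that $\mu_j^*(1)\ge1/8$ for every $j$. This holds for $j=0$. If it holds for $j-1$, then $z_j^*\le15/4$, so $\pi_j^*\le(15/16)^{16}<1/2$. By (2.2),

$$\mu_j^*(1)=\tfrac12N_j\pi_j^*(1-\pi_j^*)^{N_j-1}\ge\tfrac12(1-\pi_j^*)^{1/\pi_j^*}\ge\tfrac18.$$

Next let $\Delta_j$ be the total variation distance between $\mu_j$ and $\mu_j^*$. On three points this equals the largest difference between corresponding probabilities. We have $|z_j-z_j^*|\le3\Delta_{j-1}$, and hence

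$$|\ln\pi_j-\ln\pi_j^*|\le3\ell\Delta_{j-1}.$$

The derivatives of $\Pr[v=0]$, $\Pr[v=1]$, and $\Pr[v=2]$ with respect to $\ln\pi_j$ are

$$-b_1,\qquad b_1/2-b_2,\qquad b_1/2+b_2.$$

Each has absolute value at most $1$. Therefore $\Delta_j\le(3\ell)^j\Delta_0$.

Now fix $\sigma$. Over the random labels, the leaf ranks are independent, and their law $\mu_0$ is the empirical distribution of $\sigma_1,\dots,\sigma_P$. Call $\sigma$ *typical* if $\Delta_0\le1/(16\cdot3^Ht)$. By Chebyshev's inequality, $\sigma$ fails to be typical with probability at most

$$\frac{3\,(16\cdot3^Ht)^2}{4P}<\frac12.$$

For typical $\sigma$ we have $\Delta_j\le1/16$, and so $\mu_j(1)\ge1/16$, for all $j\le H$.

Fix a typical $\sigma$. Let $L_j$ be the expected list length at height $j$, conditioned on rank $1$. Thus $L_0=1$. Condition on a node having rank $1$ and on which of its groups fires. Since groups are independent, that group is distributed as a random group conditioned on being tight.

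By (2.1), this conditioning weights its children by $\prod_i2^{u_i}$, where the $u_i$ are their scores. Each child therefore has rank $1$ with probability $2\mu_{j-1}(1)/z_j\ge1/32$. Given that it has rank $1$, its law is unaffected by the weighting. Hence $L_j\ge(\ell/32)L_{j-1}$.

The unconditional expected list length at the root is thus at least

$$\frac12\cdot\frac1{16}\cdot\frac{t}{32^H}=2ct.$$

The length never exceeds $t$, so it is at least $ct\ge k$ with probability at least $c$. □

For a live input, let $i_1,\dots,i_k$ be the first $k$ entries of the list, and call $y_{i_1}\cdots y_{i_k}$ its *argument*. Put $\mathrm{rep}=k-|\{i_1,\dots,i_k\}|$. For other inputs put $\mathrm{rep}=0$.

Given $\tau$ and $\sigma$, the bits $y_i$ with $\sigma_i=1$ are independent and uniform. The argument of a live input is therefore uniform over the $2^{k-\mathrm{rep}}$ strings that agree wherever labels repeat.

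**Lemma 2.3.** $\mathbf E_{\tau,x}\,2^{\mathrm{rep}}\le3$.

*Proof.* Let $J=\{i:\sigma_i=1\}$. By Hoeffding's inequality, the event $|J|<P/4$ contributes at most $2^ke^{-P/8}\le1$.

Otherwise, condition on $\sigma$, all thresholds, and all leaf ranks. These determine which leaves contribute to the list. The labels of those leaves remain independent and uniform in $J$. Each of the first $k$ labels repeats an earlier one with conditional probability at most $4k/P$. The conditional expectation of $2^{\mathrm{rep}}$ is therefore at most $(1+4k/P)^k\le2$. □

For $g:\{0,1\}^k\to\{0,1\}$, define

$$f_{\tau,g}(x)=\begin{cases}g(\text{argument of }x)&\text{if }x\text{ is live},\\ \mathbf 1[\tau\text{ has rank }2]&\text{otherwise.}\end{cases}$$

**Corollary 2.4.** *If $g$ has a program of width $W$, then $f_{\tau,g}$ has a monotone depth-$d$ formula with top gate OR and size $2^{O(k^{1/(d-1)}\log(kW))}$.*

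*Proof.* Use the nodes of the program as automaton states, and make the nodes of the last layer absorbing. Apply Lemma 2.1 with $q$ the start node and $B$ the accepting nodes of the last layer. □

## 3 Hardness of learning from random examples

### 3.1 Amplification without extra depth

Take $m\ge2$ independent random trees $\tau_1,\dots,\tau_m$ on disjoint blocks of variables, and a monotone DNF $C$ on $m$ bits. Call $\Sigma=(\tau_1,\dots,\tau_m,C)$ the *skeleton*. Our targets are

$$f(x^1,\dots,x^m)=C\big(f_{\tau_1,g_1}(x^1),\dots,f_{\tau_m,g_m}(x^m)\big). \tag{3.1}$$

The *ideal label* of $x$ is obtained from (3.1) by replacing the value of each live block by an independent fair coin. Let $\mathrm{bias}_\Sigma(x)$ be the absolute difference between the probabilities that this label is $0$ and $1$.

**Lemma 3.1.** *For every $d\ge2$ there is a constant $K\ge3$ with the following property. Given $k,W,m\ge2$, put*

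$$s=2^{Kk^{1/(d-1)}\log(kW)\log m},\qquad \gamma=\frac{K\log m}{\sqrt m}. \tag{3.2}$$

*There is a distribution over $C$, independent of the trees, such that:*

*(a) if all the $g_i$ have programs of width $W$, then (3.1) has a monotone depth-$d$ formula of size at most $s$ on at most $Kk^2m$ variables;*

*(b) $\mathbf E_{\Sigma,x}\,\mathrm{bias}_\Sigma(x)\le\gamma$.*

*Proof.* Draw the trees and $x$. Let $b,b'\in\{0,1\}^m$ be the block values under two independent sets of coins. The pairs $(b_i,b_i')$ are independent and identically distributed. Let $p=\mathbf E\,b_i$, and let $\delta\ge c$ be the probability that a block is live. Then

$$c/2\le p\le1-c/2,\qquad \mathbf E\,b_ib_i'=p-\delta/4\le p(1-c/4).$$

Set $w=\lceil(4/c)\ln m\rceil$ and $R=\lceil p^{-w}\ln2\rceil$. Then $p^w\le m^{-2}$ and $R\le p^{-w}=m^{O(1)}$. Let $C$ be the OR of $R$ independent terms, each the AND of $w$ inputs sampled uniformly with replacement.

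For (a), substitute the formulas from Corollary 2.4 into $C$. Distribute each AND of $C$ over the top ORs of its $w$ inputs, and merge adjacent gates of the same type. The depth is $d$. If $s_0$ is the size bound for one block, the total size is at most $Rws_0^{w+1}$. The number of variables is $2Pm$. This proves (a) for large $K$.

For (b), note that

$$\mathbf E\,\mathrm{bias}_\Sigma(x)^2=\mathbf E\,(-1)^{C(b)+C(b')}.$$

It suffices to bound this by $O(w^2/m)$, and we may assume $w^2\le m$.

Let $\xi,\xi',\zeta$ be the fractions of ones in $b$, $b'$, and $b\wedge b'$. Put $A(\xi)=(1-\xi^w)^R$, the probability over $C$ that $C(b)=0$. Since $u\mapsto u^R$ is increasing and $R$-Lipschitz on $[0,1]$,

$$\Pr_C[C(b)=C(b')=0]=(1-\xi^w-\xi'^w+\zeta^w)^R\le A(\xi)A(\xi')+R\zeta^w.$$

It follows that $\mathbf E_C(-1)^{C(b)+C(b')}\le(1-2A(\xi))(1-2A(\xi'))+4R\zeta^w$. By Cauchy–Schwarz,

$$\mathbf E\,(-1)^{C(b)+C(b')}\le\mathbf E\,(1-2A(\xi))^2+4R\,\mathbf E\,\zeta^w. \tag{3.3}$$

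For the first term, $A(p)=1/2+O(p^w)$, and

$$|A'(\xi)|=\frac w\xi\cdot R\xi^w(1-\xi^w)^{R-1}\le\frac w\xi.$$

Thus $|A(\xi)-A(p)|\le(2w/p)|\xi-p|$ when $\xi\ge p/2$. The same inequality holds when $\xi<p/2$, because its right side then exceeds $1$. Since $\mathbf E(\xi-p)^2\le1/m$, the first term of (3.3) is $O(w^2/m)$.

For the second term, $\mathbf E\,\zeta^w$ is the probability that $w$ random indices all satisfy $b_ib_i'=1$. Expose the indices in order. Each repeats an earlier index with probability at most $w/m$, and otherwise refers to a fresh pair. Hence

$$R\,\mathbf E\,\zeta^w\le\Big(1-\frac c4+\frac w{pm}\Big)^w\le\exp\Big(-\frac{cw}4+\frac{w^2}{pm}\Big)=O(1/m).\qquad\square$$

By (b), any prediction made without the coins agrees with the ideal label with probability at most $1/2+\gamma/2$, even if the prediction depends on $\Sigma$.

### 3.2 The reduction

The learner may use far more than $s$ examples, so a simulation error of $1/\mathrm{poly}(s)$ per example would be too large. We simulate each example exactly.

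**Theorem 3.2.** *Let $s$ and $\gamma$ be as in (3.2), and let $n\ge Kk^2m$. Suppose monotone depth-$d$ formulas of size $s$ on the first $Kk^2m$ of $n$ variables can be learned from uniform random examples in time $T$ to accuracy $1/2+2\gamma$. Then, for every distribution $\mathcal G$ over programs of length $k$ and width $W$, a circuit of size $\mathrm{poly}(T,s,n)$ distinguishes samples of $g\sim\mathcal G$ from uniform samples with advantage at least $\gamma$.*

*Proof.* Draw a skeleton. Suppose for now that unlimited samples $(a,b)$ are available. To produce one example, draw $x$ uniformly and process each block as follows.

If the block is not live, its value is determined by its rank. If it is live, let $i_1,\dots,i_k$ be the first entries of its list. Read fresh samples until one satisfies $a_j=a_{j'}$ whenever $i_j=i_{j'}$. Replace each pair $(y_{i_j},y'_{i_j})$ by $(a_j,1-a_j)$, and take $b$ as the block's value. Finally, label the modified $x$ by applying $C$ to the block values.

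This procedure preserves $\sigma$, and hence all ranks and lists. It replaces some independent uniform bits $y_i$ by other independent uniform bits. The modified inputs are therefore exactly uniform and independent.

Give $T$ such examples to the learner, and accept if its hypothesis correctly labels one further example.

If the samples come from $g$, all labels agree with (3.1) for $g_1=\dots=g_m=g$. By Lemma 3.1(a), we accept with probability at least $1/2+2\gamma$. If the samples are uniform, the last label is an ideal label whose coins are independent of the hypothesis and of $x$. We then accept with probability at most $1/2+\gamma/2$.

A live block uses $2^{\mathrm{rep}}$ samples in expectation. By Lemma 2.3, the expected total is at most $3m(T+1)$. Stop and reject if more than $6m(T+1)/\gamma$ samples are needed. This lowers the first acceptance probability by at most $\gamma/2$ and does not raise the second.

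The advantage is at least $\gamma$. The skeleton has size $\mathrm{poly}(s)$, and the distinguisher's random choices can be fixed by averaging. □

### 3.3 Choosing the parameters

*Proof of Theorem 1.1.* Put $\eta=\frac12\min\{\varepsilon,\frac12-\alpha\}$, and take

$$k=\lceil n^{\alpha+\eta}\rceil,\qquad W=\mathrm{poly}(k),\qquad m=\lfloor n/(Kk^2)\rfloor.$$

Then $m\to\infty$, and for large $n$,

$$\log s=O(k^{1/(d-1)}\log^2n)\le n^{\alpha/(d-1)+\varepsilon},\qquad 2\gamma=O(n^{\alpha+\eta-1/2}\log n)\le n^{\alpha-1/2+\varepsilon}.$$

Since $d\ge3$, each of $s$, $n$, and $T=2^{n^\alpha}$ is at most $2^{k^{1-\Omega(1)}}$. Also $\gamma\ge1/\mathrm{poly}(k)$. By Theorem 3.2, a learner would contradict Assumption 1.2. □

**Corollary 3.3.** *Suppose Assumption 1.2 holds, and fix $d\ge3$ and $0<\varepsilon<1$. The following hold for learning from uniform random examples to some accuracy $1/2+o(1)$.*

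*(a) Monotone depth-$d$ formulas of size $2^{(\log n)^{1/(d-1)+\varepsilon}}$ on the first $(\log n)^{2+\varepsilon}$ variables cannot be learned in time $\mathrm{poly}(n)$.*

*(b) Monotone depth-$d$ formulas of size $n$ cannot be learned in time $2^{(\log n)^{d-1-\varepsilon}}$.*

*Proof.* For (a), take $k=\lceil(\log n)^{1+\varepsilon/4}\rceil$ and $m=\lceil(\log n)^{\varepsilon/4}\rceil$. For (b), take $k=\lceil(\log n)^{d-1-\varepsilon/2}\rceil$ and $m=\lceil\log n\rceil$.

In both cases $s$ and $Kk^2m$ are within the stated bounds, and $1/\mathrm{poly}(k)\le\gamma=o(1)$. Moreover $T,s,n\le2^{k^{1-\Omega(1)}}$. Apply Theorem 3.2. □

### 3.4 Matching algorithms

The following consequences of known algorithms show that the exponents are optimal. Part (c) uses the familiar dichotomy between small and large total influence; compare [21].

**Proposition 3.4.** *The following are possible from uniform random examples.*

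*(a) A monotone function with at most $v$ relevant variables and a depth-$d$ circuit of size $s$ can be learned to any constant accuracy in time $\mathrm{poly}(n)\cdot v^{O(\min\{\log^{d-1}s,\sqrt v\})}$.*

*(b) This time is polynomial if $v\le(\log n)^{2-\varepsilon}$, or if $v\le\mathrm{polylog}(n)$ and $s\le2^{(\log n)^{1/(d-1)-\varepsilon}}$. It is at most $2^{n^\alpha}$ for large $n$ if $s\le2^{n^{\alpha/(d-1)-\varepsilon}}$.*

*(c) For $0<\varepsilon<\alpha<1/2$ and large $n$, every monotone function can be learned in time $2^{n^\alpha}$ to accuracy $1/2+n^{\alpha-1/2-\varepsilon}$.*

*Proof.* The influence of a variable on a monotone function equals its correlation with the function, so it can be estimated from examples. As in [22], retain the variables whose estimated influence exceeds a small constant times $1/v$. With high probability this keeps at most $v$ variables and discards only a small constant amount of Fourier weight. The low-degree algorithm and the influence bounds of Section 1.1 now give (a). Part (b) follows by substitution.

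For (c), put $I_0=n^{\alpha-\varepsilon/2}$. If the total influence is at most $I_0$, the low-degree algorithm suffices. Otherwise $Z=\sum_i(2x_i-1)$ satisfies $\mathbf E[(2f-1)Z]>I_0$. Truncating $Z$ to $[-D,D]$, where $D=\sqrt{10n\ln n}$, changes this expectation by $o(1)$.

The truncated variable, divided by $D$, is the average of $\mathrm{sign}(Z-\theta)$ over $\theta\in[-D,D]$. Some threshold of $Z$ therefore has correlation at least $I_0/(2D)$ with $2f-1$. Use polynomially many further examples to choose among these thresholds and the low-degree hypothesis. □

Together, Theorem 1.1 and part (a) give the time bound $2^{n^{\min\{(d-1)\beta,1/2\}\pm o(1)}}$ stated in the abstract, for any constant accuracy strictly between $1/2$ and $1$.

## 4 Statistical queries and membership queries

Both results in this section use the fact that arguments are hard to guess. Define

$$\kappa_\Sigma=\sum_{i=1}^m\ \max_{a\in\{0,1\}^k}\ \Pr_x[\text{block }i\text{ is live with argument }a].$$

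Given a tree and $\sigma$, each argument has probability at most $2^{\mathrm{rep}-k}$. By Lemma 2.3,

$$\mathbf E\,\kappa_\Sigma\le3m2^{-k}. \tag{4.1}$$

### 4.1 An unconditional lower bound

We use the standard variance argument for statistical queries [7, 13].

**Theorem 4.1.** *Fix $d\ge2$. Let $2\le m\le2^{k/8}$, and define $s,\gamma$ by (3.2) with $W=2$. No statistical query algorithm of complexity $2^{k/4}$ learns monotone depth-$d$ formulas of size $s$ on $Kk^2m$ variables to accuracy $1/2+2\gamma$.*

*In particular, accuracy 51% requires complexity $2^{\Omega(\sqrt n)}$ at size $2^{O(n^{1/(2d-2)}\log n)}$, and complexity $2^{\Omega((\log n/\log\log n)^{d-1})}$ at size $n$.*

*Proof.* In (3.1), let $g_1,\dots,g_m$ be independent uniform affine functions over $\mathbb F_2$. They have programs of width two. The values of each are uniform and pairwise independent.

Fix $\Sigma$. For each $x$, the value $f(x)$ is distributed as the ideal label. The values $f(x)$ and $f(x')$ are independent unless some block is live with the same argument in both inputs. For independent uniform $x,x'$, that event has probability at most $\kappa_\Sigma$. Every query $\psi$ therefore satisfies

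$$\mathrm{Var}_g\big[\mathbf E_x\psi(x,f(x))\big]=\mathbf E_{x,x'}\mathrm{Cov}_g\big[\psi(x,f(x)),\psi(x',f(x'))\big]\le\kappa_\Sigma.$$

Fix the learner's coins, and consider the run in which each query is answered by its mean over $g$. This run does not depend on $g$. Put $T=2^{k/4}$. By Chebyshev's inequality, all its answers are valid except with probability $T^3\kappa_\Sigma$. Let the oracle give these answers whenever they are valid.

Averaging over the coins and $\Sigma$, the accuracy is at most

$$\frac12+\frac\gamma2+3m2^{-k/4}\le\frac12+\frac\gamma2+\frac3m<\frac12+2\gamma.$$

For the last statement, fix a constant $m$ with $2\gamma\le0.01$. Take $k$ to be a small constant times $\sqrt n$ or $(\log n/\log\log n)^{d-1}$, respectively. □

### 4.2 A lower bound with membership queries

Here we assume that $\mathsf{NC}^1$ contains pseudorandom functions that, at security parameter $\lambda$, are secure against oracle circuits of size $2^{\lambda^{\Omega(1)}}$. As in [10, Section 3], this follows from [18] if Blum integers are subexponentially hard to factor.

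**Theorem 4.2.** *Under this assumption there is a constant $K'$ such that, for every sufficiently large $d$, learning monotone depth-$d$ formulas of size $2^{n^{K'/d}}$ on $n$ variables to accuracy 51% requires time $2^{\Omega(\sqrt n)}$, even with membership queries.*

*Proof.* Put $d'=\lfloor(d-2)/3\rfloor$, and draw a skeleton with depth parameter $d'$. Take $m$ constant with $\gamma\le0.01$, and take $k=\Theta(\sqrt n)$ so that at most $n$ variables are used. Choosing $\lambda=\mathrm{poly}(k)$ gives pseudorandom functions on $k$ bits with security $2^{k^2}$ and fan-in-two formulas of depth $O(\log k)$. Draw the $g_i$ independently from this family.

Cut the formula for $g_i$ into $d'$ bands of equal depth, write each piece as a DNF, and push negations to the inputs. The result is an AND/OR formula over literals, of depth $2d'$ and size $2^{k^{O(1)/d}}$. We may take it to contain no constants.

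Each literal $\phi$ has a program of width two. Replace it by the formula for $f_{\tau_i,\phi}$ from Corollary 2.4. On live inputs these formulas supply the correct literals. On other inputs they all equal $\mathbf 1[\tau_i\text{ has rank }2]$, and so does the output. The result therefore computes $f_{\tau_i,g_i}$. Placing $C$ on top gives a monotone formula of depth at most $3d'+2\le d$ and of the required size.

Suppose first that the $g_i$ are truly random. Then $T\le2^{k/2}$ membership queries can be answered by revealing at most $T$ values of each $g_i$. A fresh input uses a revealed value with probability at most $T\kappa_\Sigma$. Otherwise its label is conditionally distributed as the ideal label. By Lemma 3.1 and (4.1), the accuracy is at most

$$1/2+\gamma/2+3m2^{-k/2}\le0.505+o(1).$$

The experiment can be run in time $2^{O(k)}$ with oracle access to the $g_i$. Replacing them one at a time by pseudorandom functions thus changes the accuracy by $o(1)$. □

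Applying this theorem to the first $(\log n)^{2+\varepsilon}$ variables rules out polynomial-time learning to accuracy 51% at size $2^{(\log n)^{O(1)/d}}$. This is the size bound of [10, Theorem 3.5], now for formulas without negations and with nearly the fewest possible relevant variables.

## 5 Discussion and future work

Our exponents are tight when the number of relevant variables is polylogarithmic in the formula size. Without that restriction, one factor of $\log s$ remains. Proposition 3.4(a) gives time $\mathrm{poly}(n)\cdot2^{O(\log^ds)}$, while Corollary 3.3 rules out $2^{(\log s)^{d-1-\varepsilon}}$. Our lower bounds hold even when the skeleton is public. A matching lower bound may require hiding it.

A second question is whether the exponent $d-1$ persists with membership queries. Lemma 2.1 uses the fact that the program reads each child's address in one uninterrupted stretch, and programs of this kind can be distinguished from random functions by chosen queries. Extending the lemma to programs that make several passes in different orders would be a first step.

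Finally, it would be interesting to obtain the exact exponent from an assumption giving only subexponential security, such as the factoring assumption of [10].
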